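# Geometric Programming for Contingency Tables with Overlapping Known Marginals: Exact Formulations and Their Minimum Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

For certain patterns of known marginals, Wang, Lim, Kim and Hahn obtained the maximum likelihood estimator (MLE) of multinomial cell probabilities from the geometric program (GP) in which each marginal equality is weakened to an inequality. They conjectured that this also works for a three-way table with all two-way marginals known, and they left general overlapping marginals open. We settle both questions when the known marginals are those of a strictly positive table. The relaxation gives the MLE for all counts if and only if the family of marginals is decomposable, so the conjecture is false. Every family nevertheless has an exact GP. Our main result is that this GP must be large. If the family is not decomposable and each variable has at least $d\ge4$ levels, then every GP that minimizes the reciprocal likelihood under constraints independent of the counts, and always yields the MLE, has at least $2^d/(32d^3)$ posynomial constraints. This holds with any number of auxiliary variables and with arbitrary real exponents. For $2\times d\times d$ tables with all two-way marginals known, the same bound holds and is attained up to a polynomial factor. In contrast, one posynomial constraint per cell suffices to approximate the MLE to any accuracy while fitting the marginals exactly.

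*Keywords*: decomposable family; extended formulation; known marginals; marginal cone; multinomial distribution; posynomial.

# 1 Introduction

A *monomial* in positive variables $u_1,\dots,u_k$ is a function $cu_1^{a_1}\cdots u_k^{a_k}$ with $c>0$ and real exponents. A *posynomial* is a finite sum of monomials. A *geometric program* (GP) has the form

$$
\begin{array}{ll}
\text{minimize} & f_0(u)\\
\text{subject to} & f_i(u)\le 1,\quad i=1,\dots,M,\\
& g_j(u)=1,\quad j=1,\dots,M',
\end{array}\tag{1.1}
$$

with posynomials $f_i$ and monomials $g_j$. In the variables $\log u$ this is a convex problem, for which reliable software is available (Duffin et al. 1967, Boyd et al. 2007).

The multinomial likelihood is a monomial in the cell probabilities, and Bricker et al. (1997) used this fact for estimation under order restrictions. A known marginal probability, however, is a posynomial *equality*, which (1.1) does not allow. Wang et al. (2015) replaced each such equality by "$\le$". We call the resulting GP the *direct relaxation*. Their Theorem 1 shows that it gives the MLE of the nonempty cells in three situations for three-way tables. Their Theorems 2 and 3 treat multi-way tables whose known marginals involve disjoint sets of variables. They conjectured the same conclusion when all three two-way marginals are known, and listed overlapping sets of variables as an open case. Methods of a different kind, based on duality, are studied by El Barmi and Dykstra (1998) and Grendár and Špitalský (2014).

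In this paper we determine the scope of the GP approach for marginals that come from a strictly positive table. We first show that the direct relaxation is exact precisely for decomposable families, and that additional inequalities repair it for every other family. These results apply classical tools: the gluing of consistent marginals (Vorob'ev 1962), anti-blocking duality (Fulkerson 1971), and the marginal cone (Vlach 1986, Eriksson et al. 2006).

The harder question is whether a better choice of variables could give a small exact GP for a nondecomposable family. We prove that the number of constraints must grow exponentially with the number of levels. Lower bounds for formulations with auxiliary variables usually factorize a slack function and then use a covering argument (Yannakakis 1991, Gouveia et al. 2013, Fiorini et al. 2015), and our proof follows this outline. Known bounds of that type do not give our result, because the problem has a linear-size formulation once the exponential function is allowed (see Section 3). We separate posynomials from the exponential function with a transcendence argument adapted from Ax (1971). We know of no earlier size lower bound for GP formulations of this estimation problem.

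Section 2 states the results on exact formulations, first for three-way tables and then in general. Section 3 gives the approximate formulation, and Section 4 discusses what remains open. The longer proofs are in the appendices.

# 2 Estimation under known marginal probabilities

Let the variables $X_1,\dots,X_m$ have $d_1,\dots,d_m\ge2$ levels, so that there are $N=\prod_a d_a$ cells $x=(x_1,\dots,x_m)$. Let $\mathcal A$ be a nonempty family of nonempty subsets of $\{1,\dots,m\}$. For each $A\in\mathcal A$, the marginal distribution of $(X_a)_{a\in A}$ is known. **Throughout, we assume that some strictly positive probability table $p^0$ has these marginals.**

Let $F$ be the set of probability tables with the known marginals. Given counts $n_x$ with total $n$, an MLE $\hat p$ maximizes

$$\mathcal L(p)=\prod_x p_x^{n_x}$$

over $F$. By strict concavity of the logarithm, $\hat p_x$ is unique at each nonempty cell.

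A *formulation* is a GP with objective $1/\mathcal L(p)$, whose variables are the cell probabilities $p$ and any finite number of auxiliary variables $z$. Its constraints may depend in any way on the known marginals, but not on the counts. Its *size* is the number $M$ of posynomial inequalities. Variables, monomial equalities and the terms within a posynomial are not counted. In particular, rewriting the cell probabilities as products of marginal and conditional probabilities costs nothing.

We use two notions of correctness.

- A formulation is *exact* if, for every table of positive integer counts, it has an optimal solution with $p=\hat p$.
- It is *strongly exact* if the following holds for all counts, with empty cells allowed. After the terms involving the probabilities of empty cells are deleted, it has an optimal solution, and every optimal solution agrees with $\hat p$ on the nonempty cells.

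The second notion is the equivalence considered by Wang et al. (2015). Our constructions satisfy it, while our negative results rule out even the first notion.

## 2.1 Three-way contingency tables

Consider an $r\times s\times t$ table in which all $p_{ij+}$, $p_{i+k}$ and $p_{+jk}$ are known. A small example already contradicts the conjecture.

**Example.** Let $r=s=t=2$, and let every two-way marginal probability be $1/4$. Take $n_{111}=n_{222}=4$ and $n_{ijk}=1$ in the other six cells. The tables in $F$ are $p_{ijk}=1/8+(-1)^{i+j+k}\theta$. Each parity class holds seven observations, so $\hat p_{ijk}=1/8$.

Now put $p_{111}=p_{222}=1/7$ and $p_{ijk}=3/28$ elsewhere. Every two-way sum is $1/4$ or $3/14$, so this table is feasible for the direct relaxation. Its likelihood is $(8/7)^8(6/7)^6\approx1.15$ times that of $\hat p$. It is in fact the solution of the relaxation, with Lagrange multiplier $28/3$ on each of the six tight constraints, and its entries sum to $13/14$.

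The relaxation has lost the inequality $p_{111}+p_{222}\le1/4$, which holds on $F$. To describe such inequalities, let $J$ and $K$ be sets of levels of $X_2$ and $X_3$. Write $a,b,c$ for the indicators of $x_1=1$, $x_2\in J$ and $x_3\in K$, and put

$$g^{JK}=abc+(1-a)(1-b)(1-c)=1-a-b-c+ab+ac+bc. \tag{2.1}$$

This function is nonnegative, and its expectation is determined by the two-way marginals. When $r=2$, the resulting inequalities can be grouped by $J$, using auxiliary variables $z_{Jk}$:

$$
\begin{array}{lll}
\text{minimize} & \prod_{i,j,k}p_{ijk}^{-n_{ijk}} &\\
\text{subject to} & p_{1jk}+p_{2jk}\le p^0_{+jk}, & \text{all } j,k,\\
& \big(1-\sum_{j\in J}p^0_{1jk}\big)+\sum_{j\in J}p_{1jk}\le z_{Jk}, & \text{all } J,k,\\
& \big(1-\sum_{j\notin J}p^0_{2jk}\big)+\sum_{j\notin J}p_{2jk}\le z_{Jk}, & \text{all } J,k,\\
& \sum_k z_{Jk}\le t, & \text{all } J.
\end{array}\tag{2.2}
$$

The constants in parentheses are positive, so (2.2) is a GP.

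**Theorem 1.** *Let $r\ge2$ and $2\le s\le t$. Suppose that the three two-way marginals of an $r\times s\times t$ table are known and are those of a strictly positive table.*

*(i) The direct relaxation is not exact.*

*(ii) If $r=2$, then (2.2) is a strongly exact formulation of size $(2t+1)2^s+st$.*

*(iii) If $s\ge4$, then every exact formulation has size at least $2^s/(32s^3)$.*

*Proof.* See Appendices C, B and E for (i), (ii) and (iii), respectively. □

**Remarks:**

1. Parts (i) and (iii) hold for every choice of the positive table. They do not depend on specially chosen marginals.
2. For $2\times s\times s$ tables, the minimum size of an exact formulation is $2^s$ up to a factor polynomial in $s$.

## 2.2 Extension to multi-way contingency tables

Write $\langle f,p\rangle=\sum_x f_xp_x$. Let $\mathcal M$ be the linear span of the indicators of the known marginal cells. It contains the constant functions, and

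$$F=\{q\ge0:\ \langle f,q\rangle=\langle f,p^0\rangle\text{ for all } f\in\mathcal M\}. \tag{2.3}$$

Let $\mathcal M_+$ be the polyhedral cone of nonnegative functions in $\mathcal M$. Its extreme rays correspond to the facets of the marginal cone. Each finite set $G\subset\mathcal M_+\setminus\{0\}$ defines a GP:

$$
\begin{array}{ll}
\text{minimize} & \prod_x p_x^{-n_x}\\
\text{subject to} & \langle g,p\rangle\le\langle g,p^0\rangle,\quad g\in G.
\end{array}\tag{2.4}
$$

The direct relaxation is the case in which $G$ consists of the indicators of the known marginal cells.

**Theorem 2.** *If $G$ generates the cone $\mathcal M_+$, then (2.4) is strongly exact. Otherwise it is not exact. Hence one constraint for each extreme ray of $\mathcal M_+$ gives a strongly exact formulation, and no exact formulation of the form (2.4) is smaller. The same holds for any linear space $\mathcal M$ containing the constants, with $F$ defined by (2.3).*

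*Proof.* See Appendix A. □

The last sentence covers incomplete sets of marginal probabilities and all other linear equality constraints satisfied by a positive table. Estimates for the empty cells are obtained by completing the GP solution to any member of $F$, which is a linear feasibility problem.

The family $\mathcal A$ is *decomposable* if its members can be ordered as $A_1,A_2,\dots$ so that, for each $l\ge2$, the set $S_l=A_l\cap(A_1\cup\dots\cup A_{l-1})$ lies in a single earlier member. The following is our main theorem.

**Theorem 3.** *Suppose that the marginals indexed by $\mathcal A$ are known and are those of a strictly positive table.*

*(i) If $\mathcal A$ is decomposable, then the direct relaxation is strongly exact.*

*(ii) If $\mathcal A$ is not decomposable, then the direct relaxation is not exact.*

*(iii) If $\mathcal A$ is not decomposable and every variable has at least $d\ge4$ levels, then every exact formulation has size at least $2^d/(32d^3)$.*

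*Proof.* See Appendices B, C and E for (i), (ii) and (iii), respectively. □

Fix $\mathcal A$ and give each variable $d$ levels. By Theorem 3, exact formulations of size polynomial in $d$ exist if and only if $\mathcal A$ is decomposable. The three situations in Theorem 1 of Wang et al. (2015) are decomposable, as are all families of disjoint sets. So is the chain $\{1,2\},\{2,3\},\{3,4\}$, which their theorems do not cover. The four-cycle obtained by adding $\{1,4\}$ is not.

# 3 Approximate estimation with one constraint per cell

The lower bound disappears when an arbitrarily small error is accepted. We store a table in the logarithms of auxiliary variables, so that linear equalities become monomial equalities. The link with $p$ is a posynomial approximation of the exponential, a device described by Boyd et al. (2007). For $\varepsilon>0$, consider

$$
\begin{array}{lll}
\text{minimize} & \prod_x p_x^{-n_x} &\\
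\text{subject to} & 1+\varepsilon p_x\le z_x, & \text{all } x,\\
& \prod_x z_x^{f_x}=\exp(\varepsilon\langle f,p^0\rangle), & f\text{ in a basis of }\mathcal M,
\end{array}\tag{3.1}
$$

with the term $\varepsilon p_x$ deleted when $n_x=0$. This GP has size $N$.

**Theorem 4.** *In the setting of Theorem 2, for any counts, (3.1) has an optimal solution. For every optimal solution, the table $q_x=\varepsilon^{-1}\log z_x$ belongs to $F$ and satisfies*

$$\sum_x n_x(q_x-\hat p_x)^2\le\varepsilon^2n,\qquad 0\le\log\mathcal L(\hat p)-\log\mathcal L(q)\le\varepsilon^2n .$$

*Proof.* The feasible $z$ correspond to the tables $q\in F$ that are positive on the nonempty cells. Given $q$, the best $p_x$ is $(e^{\varepsilon q_x}-1)/\varepsilon=q_xe^{\rho(\varepsilon q_x)}$, where $\rho(u)=\log\int_0^1e^{uv}dv$ satisfies $0\le\rho'\le1$. Thus (3.1) maximizes $\log\mathcal L(q)+\sum_xn_x\rho(\varepsilon q_x)$ over the compact set $F$, and the maximum is attained.

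Put $\delta=q-\hat p$, and take all sums over the nonempty cells. The first-order conditions at the two ends of the segment from $\hat p$ to $q$ give

$$\sum n_x\delta_x/\hat p_x\le0,\qquad -\sum n_x\delta_x/q_x\le\varepsilon\sum n_x|\delta_x| .$$

Adding these and using $\hat p_xq_x\le1$ gives $\sum n_x\delta_x^2\le\varepsilon\sum n_x|\delta_x|$. By the Cauchy–Schwarz inequality, $\sum n_x\delta_x^2\le\varepsilon^2n$ and $\sum n_x|\delta_x|\le\varepsilon n$. Finally, concavity gives $\log\mathcal L(\hat p)-\log\mathcal L(q)\le-\sum n_x\delta_x/q_x\le\varepsilon^2n$. □

Replacing $1+\varepsilon p_x$ by $e^{\varepsilon p_x}$ in (3.1) makes the best $p_x$ equal to $q_x$, so the program becomes exact. It is then a log-log convex program in the sense of Agrawal et al. (2018), but no longer a GP. Theorem 3(iii) therefore gives an exponential separation between these two classes as exact modelling languages.

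# 4 Discussion

For marginals of a positive table, decomposability decides both whether the direct relaxation is correct and whether any exact formulation of polynomial size exists. For other families, one can use (2.2) or (2.4) when the table is small, and (3.1) otherwise.

The lower bound concerns GP modelling and does not say that the MLE is hard to compute. It assumes that the objective is the reciprocal likelihood and that the constraints do not depend on the counts. Some such restriction is needed, since otherwise one could impose $p=\hat p$.

Two questions remain. We have not determined the exponent of the minimum size for $d\times d\times d$ tables, where it may exceed the one in Theorem 1(iii). We also have not treated several simultaneous order restrictions, the third open case of Wang et al. (2015).

## Appendix A: Proof of Theorem 2

For positive real weights $\nu$, let $\Lambda(\nu)=\max_{q\in F}\sum_x\nu_x\log q_x$. This function is finite and convex, hence continuous, and it is positively homogeneous. If $p\in F$ and $f\in\mathcal M$ are both strictly positive, then

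$$\Lambda\big((f_xp_x)_x\big)=\sum_xf_xp_x\log p_x, \tag{A.1}$$

because $\sum_xf_xp_x\log(q_x/p_x)\le\langle f,q-p\rangle=0$ for $q\in F$.

**Suppose that $G$ generates $\mathcal M_+$.** We claim that a table $p\ge0$ satisfies the constraints of (2.4) if and only if $p\le q$ for some $q\in F$. The "if" direction is clear. Conversely, the constraints put $p^0-p$ in the dual cone of $\mathcal M_+=\mathcal M\cap\mathbb R^N_+$, which is $\mathcal M^\perp+\mathbb R^N_+$. Write $p^0-p=v+w$ with $v\in\mathcal M^\perp$ and $w\ge0$. Then $q=p+w=p^0-v$ lies in $F$.

Apply the claim to tables that vanish on the empty cells. The restriction of $\hat p$ to the nonempty cells is feasible, and no feasible table has larger likelihood. If $p$ is optimal and $p\le q\in F$, then $q$ is an MLE and agrees with $p$ on the nonempty cells. This proves strong exactness.

**Suppose that $G$ does not generate $\mathcal M_+$.** Choose $f\in\mathcal M_+$ outside the closed cone generated by $G$. After adding a small constant, we may assume that $f$ is strictly positive. By Farkas' lemma there is a table $\delta$ with $\langle f,\delta\rangle>0$ and $\langle g,\delta\rangle\le0$ for all $g\in G$.

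Put $\nu_x=f_xp_x^0$. For small $\eta>0$, the table $p'=p^0+\eta\delta$ is positive and feasible for (2.4). By (A.1), it satisfies $\sum_x\nu_x\log p'_x>\Lambda(\nu)$. This strict inequality persists for nearby rational weights, and these can be scaled to positive integer counts. For those counts the MLE is not optimal in (2.4). □

## Appendix B: Proofs of Theorems 1(ii) and 3(i)

**Proof of Theorem 1(ii).** Every $f\in\mathcal M_+$ satisfies $f_{1jk}-f_{2jk}=\alpha_j-\beta_k$ for some numbers $\alpha_j,\beta_k$. Put $J_\theta=\{j:\alpha_j>\theta\}$ and $K_\theta=\{k:\beta_k\le\theta\}$. Then

$$f_{ijk}=\min(f_{1jk},f_{2jk})+\int_{-\infty}^{\infty} g^{J_\theta K_\theta}_{ijk}\,d\theta .$$

So $\mathcal M_+$ is generated by the indicators of the $(j,k)$ marginal cells and the functions $g^{JK}$. This description is known; see Vlach (1986) and Proposition 11 of Eriksson et al. (2006).

Let $\delta=p-p^0$. For fixed $J$, the inequalities $\langle g^{JK},\delta\rangle\le0$ hold for all $K$ if and only if

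$$\sum_k\max\Big(\sum_{j\in J}\delta_{1jk},\ \sum_{j\notin J}\delta_{2jk}\Big)\le0 .$$

This is exactly the condition for suitable $z_{Jk}$ to exist in (2.2). Theorem 2 completes the proof. □

**Proof of Theorem 3(i).** Let $\delta$ be a real table whose marginals $\delta_A$, $A\in\mathcal A$, are nonnegative. We glue these marginals together as in Vorob'ev (1962). Start from $\delta_{A_1}$, and at step $l$ multiply by $\delta_{A_l}/\delta_{S_l}$, with $0/0=0$. Since $S_l$ lies in an earlier member, the table built so far has $S_l$-marginal $\delta_{S_l}$. The step therefore preserves the earlier marginals and produces $\delta_{A_l}$. Finally, spread the mass uniformly over any unused variables.

The result is a table $w\ge0$ with the same $\mathcal A$-marginals as $\delta$. Hence $\langle f,\delta\rangle=\langle f,w\rangle\ge0$ for every $f\in\mathcal M_+$. By Farkas' lemma, the indicators of the marginal cells generate $\mathcal M_+$, and Theorem 2 applies. □

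## Appendix C: Proofs of Theorems 1(i) and 3(ii)

We first show that every nondecomposable family contains a copy of the $2\times h\times h$ problem. Write $[h]=\{1,\dots,h\}$, and let $Y$ be the space of real $h\times h$ matrices with zero row and column sums. For nonempty proper subsets $J,K$ of $[h]$, put

$$C(J,K)=(J\times K)\cup(J^c\times K^c),$$

with complements taken in $[h]$. Let $\sigma_e=1$ for $e\in J\times K$ and $\sigma_e=-1$ for $e\in J^c\times K^c$.

**Lemma 1.** *Let $h\ge2$. Suppose either that $\mathcal A$ is not decomposable and all variables have at least $h$ levels, or that we are in the setting of Theorem 1 with $s\ge h$. Then there are a set of cells, called moving cells, and a linear map $v:Y\to\mathcal M^\perp$ with the following properties.*

1. *Every $v(y)$ vanishes outside the moving cells.*
2. *For each $(J,K)$ there is $f^{JK}\in\mathcal M_+$ whose support contains exactly one moving cell $x(e)$ for each $e\in C(J,K)$, and no other moving cell. Moreover, $f^{JK}_{x(e)}=1$ and $v_{x(e)}(y)=\sigma_ey_e$.*

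*Proof.* Ignore variables that occur in no member of $\mathcal A$, and join two variables when they lie in a common member. By Theorem 3.4 of Beeri et al. (1983), $\mathcal A$ is decomposable if and only if this graph is chordal and each of its cliques lies in a member of $\mathcal A$. Take a minimal clique lying in no member, or a chordless cycle, as in Lemma 3 of Atserias and Kolaitis (2020). After renumbering, we obtain a set $W=\{1,\dots,w\}$ of one of two types.

(a) Here $w\ge3$, no member contains $W$, and every proper subset of $W$ lies in a member. The setting of Theorem 1 is of this type, with $w=3$.

(b) Here $w\ge4$, each of the pairs $\{1,2\},\dots,\{w-1,w\},\{w,1\}$ lies in a member, and each $A\cap W$ is contained in one of these pairs.

In both cases, moving cells have all coordinates outside $W$ equal to 1.

In case (a), the moving cells have $x_2,x_3\in[h]$ and $x_1,x_4,\dots,x_w\in\{1,2\}$. On them put

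$$v_x(y)=(-1)^{(x_1-1)+\sum_{l=4}^w(x_l-1)}\,y_{x_2x_3}.$$

Summing over any one variable of $W$ gives zero, so $v(y)\in\mathcal M^\perp$. Let $f^{JK}$ be $g^{JK}$ times the indicator of $x_4=\dots=x_w=1$. Each term on the right of (2.1) omits one of the first three variables, so $f^{JK}\in\mathcal M_+$.

In case (b), the moving cells have $x_1\in\{1,2\}$, $x_2\in[h]$ and $x_3=\dots=x_w\in[h]$. On them put $v_x(y)=(-1)^{x_1-1}y_{x_2x_3}$. The marginal of $v(y)$ on each of the listed pairs is zero, so $v(y)\in\mathcal M^\perp$. With $a,c$ as in (2.1) and $c'$ the indicator of $x_w\in K$, put

$$f^{JK}=g^{JK}+a(c'-c)+\sum_{l=3}^{w-1}\mathbf 1\{x_l\ne x_{l+1}\}.$$

The product $ac$ cancels, and each remaining term depends only on one of the listed pairs. If $c'\neq c$, the last sum is at least 1. Thus $f^{JK}\in\mathcal M_+$, and $f^{JK}=g^{JK}$ on the moving cells.

In both cases, property 2 now follows from the definition of $g^{JK}$. □

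To prove Theorems 1(i) and 3(ii), take $h=2$ and $f=f^{\{1\}\{1\}}$. The support of $f$ contains exactly two moving cells, $x=(1,1,1,\dots)$ and $x'=(2,2,2,\dots)$.

Suppose that $f$ is a nonnegative combination of indicators of known marginal cells. Then one such marginal cell $E$ contains $x$ and lies in the support of $f$. For $y\ne0$ we have $v_x(y)\neq0$, while $v(y)$ sums to zero over $E$. Hence $x'\in E$, and so $E$ does not restrict $X_1$. It therefore contains the cell obtained from $x$ by changing $x_1$ to 2. This is a moving cell outside the support of $f$, a contradiction. By Theorem 2, the direct relaxation is not exact. □

## Appendix D: Two lemmas for the lower bound

**Lemma 2.** *Let $C$ be a finite set, and let $\Psi$ be a nonconstant analytic function on an open cube centred at $0$ in $\mathbb R^C$. Suppose that $\Psi$ vanishes on the hyperplane $H=\{\tau:\sum_e\tau_e=0\}$, and that it is a finite sum of analytic functions, each depending on fewer than $|C|/2$ coordinates. Then there are a coordinate vector $\mathbf e$, finitely many points $\tau^b$ of the cube, and real numbers $a_b$ such that*

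$$\theta\longmapsto\sum_b a_b\Psi(\tau^b+\theta\mathbf e)$$

*is affine and nonconstant near $\theta=0$.*

*Proof.* For $S\subset C$, write $\partial_S=\prod_{e\in S}\partial_e$. Choose a set $S=\{e_1,\dots,e_k\}$ of largest size with $\partial_S\Psi\not\equiv0$. Then $1\le k<|C|/2$. By maximality, $\partial_{S'}\Psi$ depends only on the coordinates in $S'$ whenever $|S'|=k$.

Choose distinct $e'_1,\dots,e'_k$ outside $S$. The function $\prod_l(\partial_{e_l}-\partial_{e'_l})\Psi$ vanishes on $H$, since the derivatives are tangent to $H$. It is a signed sum of functions $\partial_{S'}\Psi$ with $|S'|=k$, and it depends on at most $2k<|C|$ coordinates. Any point near 0 can be moved into $H$ by changing an unused coordinate, so this function vanishes identically. Applying $\partial_S$ kills every term with $S'\ne S$, and leaves $\partial_S\partial_S\Psi\equiv0$.

Let $l\ge1$ be the least index with $\partial_{e_1}\cdots\partial_{e_l}\partial_S\Psi\equiv0$. Put $e=e_l$ and

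$$\mathcal D=\prod_{j<l}\partial_{e_j}^2\prod_{j>l}\partial_{e_j}.$$

Then $\partial_e^2\mathcal D\Psi\equiv0$, while $\partial_e\mathcal D\Psi(\tau^*)\ne0$ at some point $\tau^*$.

Let $\Delta$ be obtained from $\mathcal D$ by replacing each derivative with a forward difference quotient of small step. Then $\Delta\Psi$ is both a finite linear combination of translates of $\Psi$ and an average of small translates of $\mathcal D\Psi$. Hence $\theta\mapsto\Delta\Psi(\tau^*+\theta\mathbf e)$, with $\mathbf e$ the $e$th coordinate vector, has zero second derivative and nonzero slope. □

The next lemma expresses the fact that posynomial constraints cannot compute a logarithm. Its proof adapts the differential-form argument of Ax (1971). Bianconi (2005) proves related undefinability results for real powers.

**Lemma 3.** *Let $\Xi\subset(0,\infty)^\mu$ be defined by finitely many affine equations and inequalities (strict or not) in $\xi$, together with finitely many affine equations in $\log\xi$. All coefficients may be real. Suppose that $\Xi$ contains an analytic arc on which $\xi_1$ is nonconstant. Then $\xi_1-\sum_jc_j\log\xi_j$ is nonconstant on $\Xi$ for every choice of real $c_j$.*

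*Proof.* Suppose that the function equals a constant $c_0$ on $\Xi$, and let $\gamma(\theta)$ be the arc. Renumber the coordinates other than the first so that $\omega(\theta)=(\gamma_1(\theta),\dots,\gamma_\kappa(\theta))$ is a transcendence basis of the function field $\mathbb R(\gamma_1,\dots,\gamma_\mu)$.

A *Nash function* is an analytic function that is algebraic over the rational functions. Nash functions are closed under arithmetic operations, where defined, and under differentiation. We use the following fact.

(Z) *A Nash function $\varphi$ on a connected open subset of $\mathbb R^\kappa$ that vanishes along a piece of the arc $\omega(\theta)$ is identically zero.*

Indeed, let $P(\omega,\varphi(\omega))=0$ with $P$ an irreducible polynomial. Then $P(\omega(\theta),0)=0$, so $P(\cdot,0)$ is the zero polynomial by algebraic independence. By irreducibility, $P$ is a constant multiple of its last variable.

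Each remaining $\gamma_j$ is a simple root of its minimal polynomial, except at isolated values of $\theta$. Choose $\theta_0$ outside these values, and outside the zeros of each defining affine function of $\xi$ that does not vanish identically on $\gamma$. The implicit function theorem gives a ball $O$ around $\omega(\theta_0)$ and a positive Nash map $\xi(\omega)$ on $O$. This map has $\xi_j(\omega)=\omega_j$ for $j\le\kappa$, and $\xi(\omega(\theta))=\gamma(\theta)$ near $\theta_0$. By (Z) and continuity, after shrinking $O$, all the affine conditions on $\xi$ hold at every point $\xi(\omega)$.

Write the equations in $\log\xi$ with right-hand side zero and substitute $\xi(\omega)$. Let $\phi_1,\dots,\phi_b$ be a basis of the real span of the resulting functions on $O$. Put

$$\phi_0(\omega)=\omega_1-\sum_jc_j\log\xi_j(\omega)-c_0 .$$

All of $\phi_0,\dots,\phi_b$ vanish along the arc, and their partial derivatives are Nash functions.

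*These functions are linearly independent over $\mathbb R$.* Otherwise, on a line parallel to the first axis we would have $d\omega_1=\sum_jc'_j\,d\xi_j/\xi_j$ for some constants $c'_j$, where the $\xi_j$ are algebraic functions of $\omega_1$. On the compact Riemann surface of these functions, the left side has a pole of order at least two. The right side has only simple poles, a contradiction.

*Their differentials are linearly independent at some point of the arc.* Suppose not. At a point of the arc where their rank is largest, choose a maximal independent subfamily $(d\phi_a)_{a\in B}$, and let $\phi_*$ be another of the functions. All larger minors vanish along the arc, so they vanish identically by (Z). Near the chosen point we therefore have

$$d\phi_*=\sum_{a\in B}g_a\,d\phi_a$$

with Nash functions $g_a$. Exterior differentiation gives $\sum_a dg_a\wedge d\phi_a=0$. Contract this with $\omega'(\theta)$. Since each $\phi_a$ vanishes along the arc, we get $\sum_a(g_a\circ\omega)'\,d\phi_a=0$ there. So each $g_a$ is constant along the arc, and hence constant by (Z). It follows that $\phi_*=\sum_ag_a\phi_a$ near the chosen point, and therefore on $O$. This contradicts the previous paragraph.

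Thus $(\phi_0,\dots,\phi_b)$ is a submersion at a point where it vanishes. At some nearby $\omega$ we have $\phi_1=\dots=\phi_b=0$ and $\phi_0\ne0$. Then $\xi(\omega)$ lies in $\Xi$ and violates the assumed identity. □

## Appendix E: Proofs of Theorems 1(iii) and 3(iii)

Let $h\ge4$ be even, and suppose that Lemma 1 applies. We show that every exact formulation has size

$$M\ge\frac{2^h}{16h^3}. \tag{E.1}$$

Both theorems follow by taking $h$ to be the largest even integer not exceeding $s$ or $d$.

Fix an exact formulation. Let $\mathcal S$ be its feasible set, with points $u=(p,z)$. Write its $i$th inequality as $\sum_l\pi_{il}(u)\le1$, where the $\pi_{il}$ are monomials, and let $\pi_i=(\pi_{il})_l$. Let $F^+$ be the set of strictly positive tables in $F$. Put

$$\mathcal J=\{J\subset[h-1]:|J|=h/2\}.$$

We consider only pairs $(J,K)\in\mathcal J^2$, for which $|C(J,K)|=h^2/2$.

**Step 1: Lagrange multipliers.** Call $p\in F^+$ *attained* if $(p,z)\in\mathcal S$ for some $z$. By exactness, the MLE of any positive counts is attained.

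The attained tables are dense in $F^+$. To see this, choose positive counts whose relative frequencies $\nu$ tend to a given $p\in F^+$. The Kullback–Leibler divergences satisfy $\mathrm{KL}(\nu\|\hat p)\le\mathrm{KL}(\nu\|p)\to0$, so $\hat p\to p$.

Exactness also gives $\sum_x\nu_x\log p'_x\le\Lambda(\nu)$ for all $u'=(p',z')\in\mathcal S$ and all positive integer $\nu$. By homogeneity and continuity, this holds for all positive real $\nu$. Now let $u=(p,z)\in\mathcal S$ with $p\in F^+$, and let $f\in\mathcal M_+$. Applying (A.1) to $f+\eta$ and letting $\eta\downarrow0$ shows that $u$ maximizes $\sum_xf_xp_x\log p'_x$ over $u'\in\mathcal S$.

Work in logarithmic coordinates, on the affine hull of the convex set $\log\mathcal S$. If an inequality is tight throughout $\mathcal S$, strict convexity of the exponential makes each of its terms constant on this hull, so the inequality can be omitted. By averaging, there is a feasible point at which all the remaining inequalities are strict. The Karush–Kuhn–Tucker theorem (Rockafellar 1970, Section 28) therefore applies. It gives numbers $\lambda_i\ge0$, equal to zero unless $\sum_l\pi_{il}(u)=1$, such that

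$$\sum_xf_xp_x\log\frac{p'_x}{p_x}=\sum_i\lambda_i\sum_l\pi_{il}(u)\log\frac{\pi_{il}(u')}{\pi_{il}(u)}\qquad\text{for all }u'\in\mathcal S. \tag{E.2}$$

Suppose that $\lambda_i>0$. Since $\log a\le a-1$, with equality only at $a=1$, the $i$th inner sum is at most zero, and it is zero only if $\pi_i(u')=\pi_i(u)$. Consequently,

$$\lambda_i>0\ \text{ and }\ p'=p\text{ on the support of } f\quad\Longrightarrow\quad\pi_i(u')=\pi_i(u). \tag{E.3}$$

**Step 2: An analytic selection.** We use three standard facts about sets and maps that are first-order definable from $+,\times,<,\exp$ and real constants (Wilkie 1996, van den Dries and Miller 1994, van den Dries 1998).

1. A definable subset of $\mathbb R^k$ that is dense in a nonempty open set has nonempty interior.
2. A definable family of nonempty sets has a definable choice function.
3. A definable map on a nonempty open set is analytic on some nonempty open subset.

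Local sections of a lifted description are used in a similar way by Scheiderer (2018).

The conditions of Step 1, for the finitely many functions $f^{JK}$, are definable. Hence there is a nonempty relatively open set $U\subset F^+$ on which a feasible point $u(p)=(p,z(p))$ and multipliers $\lambda_i^{JK}(p)$ can be chosen analytically. After shrinking $U$, each $\lambda_i^{JK}$ is either identically zero or everywhere positive. In the second case we say that $(J,K)$ *uses* constraint $i$.

Fix $p^*\in U$. For $y$ in a small ball about 0 in $Y$, put

$$p(y)=p^*+v(y)\in U,\qquad \bar\pi_i(y)=\pi_i\big(u(p(y))\big).$$

Let $D_i$ be the space of linear forms on $Y$ spanned by the differentials of all the functions $\bar\pi_{il}$ at all points of the ball. For $T\subset[h]^2$, let $V(T)$ be the span of the forms $y\mapsto y_e$, $e\in T$. Since the ball is convex, $D_i\subset V(T)$ holds if and only if $\bar\pi_i(y)$ depends only on the entries of $y$ in $T$.

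By (E.3) and Lemma 1, if $(J,K)$ uses $i$, then

$$\sum_l\bar\pi_{il}\equiv1\qquad\text{and}\qquad D_i\subset V(C(J,K)). \tag{E.4}$$

**Step 3: Some constraint depends on many entries.** We claim that each pair $(J,K)$ uses a constraint $i$ such that

$$D_i\not\subset V(T)\quad\text{for every }T\subset C(J,K)\text{ with }|T|<h^2/4. \tag{E.5}$$

Write $C=C(J,K)$. Suppose instead that every constraint $i$ used by $(J,K)$ has $D_i\subset V(T_i)$ for some $T_i\subset C$ with $|T_i|<|C|/2$.

The matrices orthogonal to $Y$ are the *additive* matrices $(\alpha_j+\beta_k)$. An additive matrix that vanishes on $J\times K^c$ and on $J^c\times K$ is a multiple of $\sigma$ on $C$. So, up to scaling, $\sum_{e\in C}\sigma_ey_e=0$ is the only linear relation among the forms $y_e$, $e\in C$. This has two consequences.

- The map $y\mapsto\tau(y)=(\sigma_ey_e)_{e\in C}$ sends $Y$ onto the hyperplane $H$ of Lemma 2.
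- For each used $i$ there is a linear map $R_i:\mathbb R^C\to Y$, depending only on the coordinates in $T_i$, with $\sigma_e(R_i\tau)_e=\tau_e$ for $e\in T_i$.

On a small cube about 0 in $\mathbb R^C$, define

$$\Psi(\tau)=\sum_{i\text{ used}}\lambda_i^{JK}(p^*)\sum_l\bar\pi_{il}(0)\log\frac{\bar\pi_{il}(R_i\tau)}{\bar\pi_{il}(0)}-\sum_{e\in C}p^*_{x(e)}\log\Big(1+\frac{\tau_e}{p^*_{x(e)}}\Big).$$

We check the hypotheses of Lemma 2. Each summand depends on fewer than $|C|/2$ coordinates. If $\tau=\tau(y)$, then $R_i\tau$ and $y$ agree on $T_i$, so $\bar\pi_i(R_i\tau)=\bar\pi_i(y)$. Thus (E.2), with $u=u(p^*)$ and $u'=u(p(y))$, shows that $\Psi$ vanishes on $H$. By (E.4), the first sum has zero gradient at 0. Hence $\nabla\Psi(0)=(-1,\dots,-1)$, and $\Psi$ is nonconstant.

Lemma 2 now gives paths $\tau^b(\theta)=\tau^b+\theta\mathbf e$ and constants $a_b$ with

$$\sum_ba_b\Psi(\tau^b(\theta))=\alpha\theta+\beta,\qquad\alpha\ne0,\quad|\theta|<\theta_0<1. \tag{E.6}$$

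Let $\Xi$ be the set of all vectors consisting of the following positive coordinates:

- the number $\xi_1=1+\theta$, where $|\theta|<\theta_0$;
- the numbers $1+\tau^b_e(\theta)/p^*_{x(e)}$, for all $b$ and all $e\in C$;
- for each $b$ and each used $i$, an *arbitrary* point $u^{bi}\in\mathcal S$ whose table is $p(R_i\tau^b(\theta))$, together with the values at $u^{bi}$ of all terms of all the posynomial constraints.

Because the terms are included as coordinates, every condition defining $\Xi$ is either an affine condition on the coordinates or an affine equation in their logarithms. The choice $u^{bi}=u(p(R_i\tau^b(\theta)))$ gives an analytic arc in $\Xi$ on which $\xi_1$ is nonconstant.

By (E.3), every point of $\Xi$ satisfies $\pi_i(u^{bi})=\bar\pi_i(R_i\tau^b(\theta))$. So throughout $\Xi$, the left side of (E.6) is a constant plus a fixed linear combination of logarithms of coordinates. The right side is $\alpha(\xi_1-1)+\beta$. This contradicts Lemma 3 and proves the claim.

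**Step 4: One constraint serves few pairs.** A real vector space is not a finite union of proper subspaces. So we can choose $\ell_i\in D_i$ lying in no $V(T)$ that fails to contain $D_i$.

Say that a matrix $c$ *represents* a form $\ell$ if $\ell(y)=\sum_{j,k}c_{jk}y_{jk}$ on $Y$. Representatives differ by additive matrices, and $\ell\in V(T)$ if and only if some representative is supported in $T$. Call $\ell$ *heavy* for $(J,K)$ if it has a representative supported in $C(J,K)$, and every such representative has at least $h^2/4$ nonzero entries. By (E.4) and (E.5), every pair in $\mathcal J^2$ has a heavy form among $\ell_1,\dots,\ell_M$.

Fix a form $\ell$ with representative $c$, and let $\mathcal R\subset\mathcal J^2$ be the set of pairs for which $\ell$ is heavy. We show that

$$|\mathcal R|\le h^22^{h+1}. \tag{E.7}$$

At most $2|\mathcal J|\le2^h$ members of $\mathcal R$ are the only member with their first coordinate, or the only member with their second coordinate. For any other $(J,K)\in\mathcal R$, there are $(J',K),(J,K')\in\mathcal R$ with $J'\ne J$ and $K'\ne K$. Choose $j_0\in J\setminus J'$ and $k_0\in K\setminus K'$.

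The matrix $c$ is additive on $J^c\times K$ and on $J'^c\times K$, because some representative vanishes on each. These rectangles share row $h$, and the second contains row $j_0$. Hence $c$ is additive on $(J^c\cup\{j_0\})\times K$. In the same way, it is additive on $J\times(K^c\cup\{k_0\})$. It follows that the representative

$$c'_{jk}=c_{jk}-c_{j_0k}-c_{jk_0}+c_{j_0k_0}$$

vanishes on $J^c\times K$ and on $J\times K^c$. It is thus supported in $C(J,K)$, and it has at least $h^2/4$ nonzero entries. Note that $c'$ depends only on $c$ and $(j_0,k_0)$.

Form the bipartite graph on the $h$ rows and $h$ columns whose edges are the nonzero entries of $c'$. Suppose that it has $\kappa$ components, counting isolated vertices. Identifying one vertex from each component gives a bipartite graph with $2h-\kappa+1$ vertices and the same number of edges. Therefore $h^2/4\le(2h-\kappa+1)^2/4$, that is, $\kappa\le h+1$.

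The rows in $J$ together with the columns in $K$ form a union of components. So each of the at most $(h-1)^2$ choices of $(j_0,k_0)$ accounts for at most $2^{h+1}$ pairs. Hence $|\mathcal R|\le2^h+(h-1)^22^{h+1}$, which gives (E.7).

Finally, $|\mathcal J|=\tfrac12\binom h{h/2}\ge2^h/\sqrt{8h}$. Since the $M$ forms cover $\mathcal J^2$,

$$M\ge\frac{|\mathcal J|^2}{h^22^{h+1}}\ge\frac{2^h}{16h^3}.$$

This proves (E.1). □

## References

Agrawal, A., Diamond, S., and Boyd, S. (2018). Disciplined geometric programming. arXiv:1812.04074.

Atserias, A. and Kolaitis, P. G. (2020). Structure and complexity of bag consistency. arXiv:2012.12126.

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268.

Beeri, C., Fagin, R., Maier, D., and Yannakakis, M. (1983). On the desirability of acyclic database schemes. *Journal of the ACM*, 30:479–513.

Bianconi, R. (2005). Undefinability results in o-minimal expansions of the real numbers. *Annals of Pure and Applied Logic*, 134:43–51.

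Boyd, S., Kim, S.-J., Vandenberghe, L., and Hassibi, A. (2007). A tutorial on geometric programming. *Optimization and Engineering*, 8:67–127.

Bricker, D. L., Kortanek, K. O., and Xu, L. (1997). Maximum likelihood estimates with order restrictions on probabilities and odds ratios: a geometric programming approach. *Journal of Applied Mathematics and Decision Sciences*, 1:53–65.

Duffin, R. J., Peterson, E. L., and Zener, C. (1967). *Geometric Programming*. Wiley, New York.

El Barmi, H. and Dykstra, R. (1998). Maximum likelihood estimates via duality for log-convex models when cell probabilities are subject to convex constraints. *Annals of Statistics*, 26:1878–1893.

Eriksson, N., Fienberg, S. E., Rinaldo, A., and Sullivant, S. (2006). Polyhedral conditions for the nonexistence of the MLE for hierarchical log-linear models. *Journal of Symbolic Computation*, 41:222–233. Numbering as in arXiv:math/0405044.

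Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., and de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), Article 17.

Fulkerson, D. R. (1971). Blocking and anti-blocking pairs of polyhedra. *Mathematical Programming*, 1:168–194.

Gouveia, J., Parrilo, P. A., and Thomas, R. R. (2013). Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264.

Grendár, M. and Špitalský, V. (2014). Multinomial and empirical likelihood under convex constraints: directions of recession, Fenchel duality, perturbations. arXiv:1408.5621.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Scheiderer, C. (2018). Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry*, 2:26–44.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

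van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85:19–56.

Vlach, M. (1986). Conditions for the existence of solutions of the three-dimensional planar transportation problem. *Discrete Applied Mathematics*, 13:61–78.

Vorob'ev, N. N. (1962). Consistent families of measures and their extensions. *Theory of Probability and Its Applications*, 7:147–163.

Wang, X., Lim, J., Kim, S.-J., and Hahn, K. S. (2015). Estimating cell probabilities in contingency tables with constraints on marginals/conditionals by geometric programming with applications. *Computational Statistics*, 30:107–129.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9:1051–1094.

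Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466.
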